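\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Block-coordinate descent reaches local minimizers without tameness or
second-order smoothness. Application to sparse precision matrix estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

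\begin{abstract}
Reweighted block-coordinate descent is known to converge to a critical point of a
non-convex composite objective that has the Kurdyka--\L{}ojasiewicz (K\L) property. We
show that, after an arbitrarily small random perturbation of the step sizes, its bounded
runs converge almost surely and linearly to a strong local minimizer, for almost every
quadratic perturbation of the objective. For scalar blocks, we ask no more of the
objective than the original framework does, and we drop the K\L{} assumption. The data need
not be definable or of class $C^2$ anywhere, and no active manifold is required. At this
level of regularity a non-degenerate saddle can attract an open set, so stable manifold
arguments are unavailable. A second theorem needs only a linear perturbation and allows
arbitrary blocks and any monotone inner solver, mixed with occasional randomized joint
steps. There, convergence to a saddle is possible only by landing exactly on it. We apply
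both results to the non-convex Graphical Lasso.
\end{abstract}

\section{Introduction}
This paper studies which points block-coordinate descent (BCD) converges to when it is
applied to
\begin{equation}\label{eq:pb}
 \min_{x=(x_1,\dots,x_L)\in\Hi}\ \Psi(x)=f(x)+\sum_{\ell=1}^L\phi_\ell(\psi_\ell(x_\ell)).
\end{equation}
Here $\Hi=\Hi_1\oplus\dots\oplus\Hi_L$ is a Euclidean space, $f$ has a Lipschitz
gradient, each $\psi_\ell$ is convex and each $\phi_\ell$ is concave and non-decreasing.
The log-sum, MCP and SCAD penalties have this form.

\paragraph{Composite optimization and block-coordinate descent.}
Reweighting replaces each $\phi_\ell$ by a tangent and decreases the resulting majorant.
Repetti and Wiaux \cite{RW} showed that a bounded number of forward-backward steps per
majorant is enough. Lauga \cite{Lauga} combined their scheme with block updates
\cite{BST,CPR,Flex}, in forward-backward, Newton and Gauss--Seidel versions. The main
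theorem of \cite{Lauga} states that, if $\Psi$ has the K\L{} property, bounded iterates
have finite length and converge to a critical point. Yang \cite{Yang} has since proved
almost sure finite length for proximal block methods with random block selection, also
under the K\L{} property. None of these results excludes a saddle, or even a local
maximizer, as the limit.

\paragraph{Avoidance of saddle points.}
For $C^2$ objectives, the center-stable manifold theorem shows that first-order methods
avoid strict saddles from almost every starting point \cite{Lee}; see \cite{MB} for
varying step sizes. Davis and Drusvyatskiy \cite{DD} extended this to damped proximal
methods near a $C^2$ active manifold. They deduced convergence to local minimizers for
almost all linear perturbations of weakly convex semi-algebraic problems. Later work
treats damped reweighted algorithms \cite{Bai}, stochastic proximal methods near active
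strict saddles \cite{Qiu}, and sparse problems without strict complementarity
\cite{Sparse}.

The closest work to ours is that of Chen, Li and Lu \cite{CLL}. They prove that coordinate
gradient descent with random coordinates and random step sizes avoids the non-degenerate
saddles of a $C^2$ function, under a coupling condition on the Hessian, and they leave
non-smooth problems open. We borrow from them the use of random step sizes, the idea of a
coupling condition, and the use of the Hessian form as an energy for the linearized
iteration.

To our knowledge, all these avoidance results need second-order smoothness around the
saddle, at least piecewise or along a manifold. The hypotheses of \cite{Lauga} do not
provide it, even generically. For instance, take $f''=-1-1_A$ on an interval, where $A$
and its complement both have positive measure in every subinterval. No smooth
perturbation makes $f$ of class $C^2$ near any point of that interval. The obstruction is
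real: with a merely Lipschitz gradient, a saddle with an invertible Hessian can attract
an open set (Appendix~\ref{app:ex}).

\paragraph{Contributions.}
\begin{enumerate}
\item We strengthen the conclusion of \cite{Lauga} to linear convergence to a
\emph{strong local minimizer}, with no K\L{} assumption and no additional smoothness
(Theorem~\ref{th:main}). The result covers the three types of update, parallel updates
and any prescribed starting point, without damping. Its price is a small randomization of
the metrics, exact block steps, and the exclusion of a null set of quadratic
perturbations. Blocks of dimension larger than one must satisfy one further condition.
\item For arbitrary blocks and almost every linear perturbation, we allow any monotone
inner solver, provided that a randomized joint step is taken with positive probability
(Theorem~\ref{th:box}). The solver may be adaptive and inexact, use line searches, and run
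for any number of inner iterations.
\item For the Graphical Lasso, the conclusion of Theorem~\ref{th:main} holds for almost
every positive definite sample covariance, with no perturbation of the objective and no
boundedness assumption (Corollary~\ref{cor:gl}).
\end{enumerate}
The proof differentiates the data at the saddle only. Its main step shows that a bounded
number of iterations brings the objective below the saddle value with a probability
bounded away from zero, however close to the saddle these iterations start.

\paragraph{Organization of the paper.}
Section~\ref{sec:back} describes generic critical points. Section~\ref{sec:frame} gives
the algorithm and its analysis, and Section~\ref{sec:gl} treats the Graphical Lasso. The
appendices contain the proof of genericity and two counterexamples.

\paragraph{Notations.}
For $J\subseteq\{1,\dots,L\}$, $x_J$ is the component of $x$ in
$\Hi_J=\bigoplus_{\ell\in J}\Hi_\ell$. For $\lambda\in\RR^L$ and $s\in\Hi$, we write
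$\lambda\cdot s=(\lambda_\ell s_\ell)_\ell$. The space of symmetric operators on $\Hi$ is
$\Sym(\Hi)$, and $\|h\|_A^2=\ip{h}{Ah}$. A point $x^*$ is \emph{critical} if
$0\in\partial\Psi(x^*)$, where $\partial$ is the limiting subdifferential. It is a
\emph{strong local minimizer} if $\Psi(x)\ge\Psi(x^*)+c\|x-x^*\|^2$ near $x^*$. The
letters $c,C$ denote positive constants that may change from line to line.

\section{Optimization background}\label{sec:back}
The following assumption is in force throughout. It contains the corresponding assumption
of \cite{Lauga}, and it also admits penalties that become flat, such as MCP.

\begin{assumption}\label{ass:data}
\begin{enumerate}[(i)]
\item $f:\Hi\to\RR$ has a $\beta$-Lipschitz gradient.
\item $\psi_\ell:\Hi_\ell\to[0,+\infty]$ is proper, convex, lower semicontinuous, and
Lipschitz on its domain.
\item $\phi_\ell:[0,+\infty)\to\RR$ is concave with a locally Lipschitz derivative, and
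$\phi_\ell(+\infty)=+\infty$. Either $\phi_\ell'>0$, or $\phi_\ell'\ge0$ and $\psi_\ell$
is real-valued.
\end{enumerate}
\end{assumption}

\subsection{Subgradients}
Let $\psi(x)=\sum_\ell\psi_\ell(x_\ell)$. Its domain $X$ is closed. The objective $\Psi$
and the weights $w(x)=(\phi_\ell'(\psi_\ell(x_\ell)))_\ell$ are locally Lipschitz on $X$,
and $0\le w_\ell\le\phi'_\ell(0)$. Let $p=\mathrm{prox}_\psi$, which acts blockwise. By
Minty's theorem \cite{Minty}, $u\mapsto(p(u),u-p(u))$ is a bijection from $\Hi$ onto the
graph of $\partial\psi$. We work with the locally Lipschitz map
\[
 V:\Hi\to\Hi,\qquad V(u)=\nabla f(p(u))+w(p(u))\cdot(u-p(u)).
\]

\begin{lemma}\label{lem:V}
\begin{enumerate}[(i)]
\item If $p(u)$ and $V(u)$ stay bounded, so does $u$.
\item $\partial\Psi(x)=\{V(u):p(u)=x\}$, and $\partial\Psi$ has a closed graph.
\item For $x,y$ in a bounded subset of $X$ and $\xi\in\partial\Psi(x)$,
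\[\Psi(y)\ge\Psi(x)+\ip{\xi}{y-x}-C\|y-x\|^2.\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s=u-p(u)$. If $\phi'_\ell>0$, then $w_\ell$ is bounded away from zero on bounded
subsets of $X$, so a bound on $w_\ell s_\ell$ gives a bound on $s_\ell$. Otherwise
$\psi_\ell$ is Lipschitz on $\Hi_\ell$ and $s_\ell$ is bounded. This proves (i). On bounded
subsets of $X$,
\[
 \Psi(y)-\Psi(x)=\ip{\nabla f(x)}{y-x}
 +\sum_\ell w_\ell(x)\big(\psi_\ell(y_\ell)-\psi_\ell(x_\ell)\big)+O(\|y-x\|^2).
\]
Hence the Fr\'echet subdifferential at $x$ is
$\nabla f(x)+w(x)\cdot\partial\psi(x)=V(p^{-1}(x))$, and its elements satisfy (iii). Its
graph is closed by (i), so it equals the limiting subdifferential.
\end{proof}

\subsection{Regular critical points}
Obtaining second-order information by differentiating the Minty parametrization is a
classical idea \cite{Rock}.

\begin{definition}
A point $u^*$ is \emph{regular} if $p$, $w\circ p$ and $\nabla f\circ p$ are
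differentiable at $u^*$ and $V':=DV(u^*)$ is invertible. A critical point $x^*$ is
\emph{regular} if $x^*=p(u^*)$ for a regular zero $u^*$ of $V$.
\end{definition}

Fix such a pair, and set $s^*=u^*-x^*$, $\lambda^*=w(x^*)$ and $P=Dp(u^*)$. Since $p$ is a
non-expansive gradient of a convex function, $P=\bigoplus_\ell P_\ell$ is symmetric and
$0\preceq P\preceq\Id$. Let $T=\bigoplus_\ell T_\ell$ be its range. Let $\Pi$ and $\Pi_J$
be the orthogonal projections onto $T$ and $T_J=\bigoplus_{\ell\in J}T_\ell$.

As $\nabla f$ and $w$ are locally Lipschitz, the derivatives of $\nabla f\circ p$ and
$w\circ p$ at $u^*$ vanish on $\ker P=T^\perp$. We can therefore define operators $B,K,R$
on $T$ by
\begin{equation}\label{eq:BKR}
\begin{gathered}
 BPe=\Pi\,D(\nabla f\circ p)(u^*)e,\qquad KPe=\Pi\big(\lambda^*\cdot(e-Pe)\big),\\
 RPe=-\Pi\big((D(w\circ p)(u^*)e)\cdot s^*\big)\qquad(e\in\Hi).
\end{gathered}
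\end{equation}
Both $K$ and $R$ are block-diagonal, and $K\succeq0$. Put
\[
 H=B+K-R,\qquad q(z)=\tfrac12\ip{Hz}{z}\quad(z\in T).
\]
Then $\Pi V'=HP$, and $V'e=\lambda^*\cdot e$ for $e\in T^\perp$.

\begin{lemma}[Structure of a regular critical point]\label{lem:reg}\leavevmode
\begin{enumerate}[(i)]
\item If $p(u)$ is close to $x^*$ and $V(u)$ is close to $0$, then
$\|u-u^*\|\le C\|V(u)\|$. In particular, $x^*$ is an isolated critical point.
\item If $P_\ell$ is singular, then $\lambda^*_\ell>0$. If $P_\ell$ is invertible, there is
$r_0>0$ such that $\|s_\ell-s^*_\ell\|\le C\|x_\ell-x^*_\ell\|$ whenever
$\|x_\ell-x_\ell^*\|<r_0$ and $s_\ell\in\partial\psi_\ell(x_\ell)$.
\item $H$ is symmetric and invertible, and
$\Psi(p(u^*+e))=\Psi(x^*)+q(Pe)+o(\|e\|^2)$.
\item Either $x^*$ is a strong local minimizer, or $q$ takes a negative value.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The zeros of $V$ in $p^{-1}(x^*)$ form a convex set in which $u^*$ is isolated, so
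$u^*$ is the only one. By Lemma~\ref{lem:V}(i), $(p(u),V(u))\to(x^*,0)$ then forces
$u\to u^*$. The bound follows from the invertibility of $V'$.

(ii) If $0\ne e\in\ker P_\ell$, then $0\ne V'e=\lambda_\ell^*e$. Now let $P_\ell$ be
invertible. For a unit vector $a$, the function
$\tau\mapsto\ip{a}{p_\ell(u^*_\ell+\tau a)-x^*_\ell}$ is non-decreasing. It is at least
$c\tau$ on an interval $[0,\tau_0]$ independent of $a$. Thus
$\|p_\ell(u_\ell)-x_\ell^*\|\ge c\min(\|u_\ell-u_\ell^*\|,\tau_0)$, which we apply to
$u_\ell=x_\ell+s_\ell$.

(iii) The operator $V'$ maps $T^\perp$ onto itself. If $HPe=0$, then $V'e\in T^\perp$, so
$e\in T^\perp$ and $Pe=0$. Hence $H$ is invertible. Let $x(\tau)=p(u^*+\tau e)$. Applying
Lemma~\ref{lem:V}(iii) in both directions along this Lipschitz curve gives
$\frac{d}{d\tau}\Psi(x(\tau))=\ip{V(u^*+\tau e)}{\dot x(\tau)}$ almost everywhere. Since
$\|\dot x\|\le\|e\|$,
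\[
 \Psi(x(1))-\Psi(x^*)=\Big\langle V'e,\int_0^1\tau\dot x(\tau)\,d\tau\Big\rangle+o(\|e\|^2).
\]
The integral equals $x(1)-\int_0^1x(\tau)\,d\tau=\frac12Pe+o(\|e\|)$, which proves the
expansion.

Next let $t_j\downarrow0$ and $y_j\in X$ with $(y_j-x^*)/t_j\to d$.
Lemma~\ref{lem:V}(iii) at $x=p(u^*+t_je)$ yields, with $C$ independent of $e$,
\begin{equation}\label{eq:lower}
 \liminf_j\frac{\Psi(y_j)-\Psi(x^*)}{t_j^2}\ge q(Pe)+\ip{V'e}{d-Pe}-C\|d-Pe\|^2.
\end{equation}
The choice $y_j=p(u^*+t_je')$ gives $q(z')\ge q(z)+\ip{Hz}{z'-z}-C\|z'-z\|^2$ on $T$. So
$\nabla q(z)=Hz$, and $H$ is symmetric.

(iv) If $x^*$ is not a strong local minimizer, we can choose $y_j$ with $\|d\|=1$ so that
the left side of \eqref{eq:lower} is at most $0$. Letting $e$ range over $T^\perp$ shows
that $d\in T$. Taking $Pe=d$ then gives $q(d)\le0$. As $H$ is invertible, it has a
negative eigenvalue.
\end{proof}

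In the second case of (iv), we call $x^*$ a \emph{saddle}. A block $\ell$ is \emph{active}
if $T_\ell\neq\{0\}$. We call $x^*$ \emph{connected} if there is no non-empty proper subset
$\mathcal C$ of the active blocks with $HT_{\mathcal C}\subseteq T_{\mathcal C}$.

For $Q\in\Sym(\Hi)$ and $v\in\Hi$, the function
\[
 \Psi_{Q,v}(x)=\Psi(x)+\tfrac12\ip{Qx}{x}-\ip{v}{x}
\]
again satisfies Assumption~\ref{ass:data}. The next statement is of Sard type; see
\cite{DL} for a related result. It is proved in Appendix~\ref{app:gen}.

\begin{proposition}[Genericity]\label{prop:gen}
Fix $x^0\in X$.
\begin{enumerate}[(i)]
\item For every $Q$ and almost every $v$, the critical points of $\Psi_{Q,v}$ are regular
and have pairwise distinct values. Each of them satisfies $x^*_\ell\ne x^0_\ell$ whenever
$P_\ell$ is invertible.
\item For almost every $Q$, and then for almost every $v$, they are also connected.
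\end{enumerate}
\end{proposition}

\section{A block-coordinate descent framework with randomized metrics}\label{sec:frame}
\subsection{Assumptions}
Start from $x^0\in X$. Outer iteration $k$ sets $\tilde x_0=x^k$ and $\lambda=w(x^k)$. For
$i=0,\dots,I_k-1$, it updates the blocks in $J=J_i^k$ by
\begin{equation}\label{eq:step}
 \tilde x_{i+1,J}=\argmin_{y\in\Hi_J}\ G_i^k(y)+\tfrac12\|y-\tilde x_{i,J}\|^2_{E_i^k}
 +\sum_{\ell\in J}\lambda_\ell\psi_\ell(y_\ell)
\end{equation}
and leaves the others unchanged. It returns $x^{k+1}=\tilde x_{I_k}$. Here $G_i^k$ is a
model of $f$ and $E_i^k$ is a random matrix.

\begin{assumption}\label{ass:sched}
The sets $J_i^k$ are fixed in advance, $I_k\le\bar I$, and
$\bigcup_iJ_i^k=\{1,\dots,L\}$ for every $k$.
\end{assumption}

Reshuffling that is independent of the $E_i^k$ is covered by conditioning on the schedule.

\begin{assumption}\label{ass:model}
There are $\nu,\delta>0$ and $\bar\nu\ge\beta$ such that each model is of one of two
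types.
\begin{enumerate}[(a)]
\item $G_i^k(y)=\ip{\nabla_Jf(\tilde x_i)}{y}+\frac12\|y-\tilde x_{i,J}\|^2_{N_i^k(\tilde x_i)}$.
The maps $N_i^k:X\to\Sym(\Hi_J)$ are fixed in advance and equicontinuous, they satisfy
$\nu\Id\preceq N_i^k\preceq\bar\nu\Id$, and
\[
 f(x+h)\le f(x)+\ip{\nabla f(x)}{h}+(1-\delta)\|h\|^2_{N_i^k(x)}\qquad(x\in X,\ h\in\Hi_J).
\]
\item $G_i^k(y)=f(y,\tilde x_{i,J^c})$, and $f$ is $\nu$-strongly convex in $x_J$.
\end{enumerate}
The type of each step is fixed in advance.
\end{assumption}

When $E_i^k=0$, type (a) gives the forward-backward step of \cite{Lauga} for a
block-diagonal $N_i^k$, and its damped Newton step for
$N_i^k=\alpha^{-1}\nabla^2_{JJ}f$. Type (b) gives the Gauss--Seidel step. In both cases
$G_i^k$ is $\nu$-strongly convex, its gradient is $\bar\nu$-Lipschitz, and
$\nabla G_i^k(\tilde x_{i,J})=\nabla_Jf(\tilde x_i)$.

\begin{assumption}\label{ass:noise}
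Fix any $\varepsilon>0$. Each $E_i^k$ is block-diagonal. The diagonal blocks of all these
matrices are independent, and uniform on
$\{E\in\Sym(\Hi_\ell):0\preceq E\preceq\varepsilon\Id\}$.
\end{assumption}

For a forward-backward step on a scalar block, this replaces the step size $1/N$ by
$1/(N+E)$, with $E$ uniform on $[0,\varepsilon]$.

In Section~\ref{sec:box} we also use \emph{joint iterations}. They consist of a single
step \eqref{eq:step} on all blocks, with $E$ uniform on
$\{E\in\Sym(\Hi):0\preceq E\preceq\varepsilon\Id\}$. For unit vectors $a,b$, the linear form
$E\mapsto\ip{a}{Eb}$ on symmetric matrices has Frobenius norm at least $1/\sqrt2$. Hence
each of these uniform laws satisfies
\begin{equation}\label{eq:anti}
 \PP\big(|\ip{a}{Eb}-\alpha|\le\tau\big)\le C\tau
 \qquad(\|a\|=\|b\|=1,\ \alpha\in\RR,\ \tau>0).
\end{equation}

The last assumption is needed only for Theorem~\ref{th:main}.

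\begin{assumption}\label{ass:block}
For each $\ell$, $Dp_\ell$ is almost everywhere either zero or invertible.
\end{assumption}

It is automatic when $\dim\Hi_\ell=1$. It also holds when $\psi_\ell$ is the Euclidean
norm, as in group sparsity.

\subsection{Convergence analysis}
\paragraph{Descent properties.}
The first two propositions hold for every value of the random matrices, and for joint
iterations as well. Their constants do not depend on $k$. Write
$h_i=\tilde x_{i+1}-\tilde x_i$ and $D_k=\sum_i\|h_i\|$. The optimality condition of
\eqref{eq:step} is
\begin{equation}\label{eq:opt}
 \nabla G_i^k(\tilde x_{i+1,J})+E_i^kh_i+(\lambda\cdot s)_J=0,\qquad
 s_\ell\in\partial\psi_\ell(\tilde x_{i+1,\ell})\quad(\ell\in J).
\end{equation}
Set $u^{k+1}_\ell=x^{k+1}_\ell+s_\ell$, with $s_\ell$ taken from the last update of block
$\ell$. Then $x^{k+1}=p(u^{k+1})$. The following estimates are those of \cite{RW,Lauga},
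adapted to \eqref{eq:step}.

\begin{proposition}[Sufficient decrease and subgradient bound]\label{prop:desc}
There is $\eta>0$ with $\Psi(x^{k+1})\le\Psi(x^k)-\eta D_k^2$, and
$\Psi(\tilde x_i)\le\Psi(x^k)$ for all $i$. For $x^k$ in a bounded subset of $X$,
$\|V(u^{k+1})\|\le CD_k$.
\end{proposition}
\begin{proof}
Let $\Psi_k=f+\sum_\ell\lambda_\ell\psi_\ell+\text{const}$, normalized by
$\Psi_k(x^k)=\Psi(x^k)$. By concavity, $\Psi\le\Psi_k$. Convexity of the $\psi_\ell$,
\eqref{eq:opt} and $E_i^k\succeq0$ give
\[
 \Psi_k(\tilde x_{i+1})-\Psi_k(\tilde x_i)
 \le f(\tilde x_{i+1})-f(\tilde x_i)-\ip{\nabla G_i^k(\tilde x_{i+1,J})}{h_i}.
\]
The right side is at most $-\delta\nu\|h_i\|^2$ for type (a), and at most
$-\frac\nu2\|h_i\|^2$ for type (b). Summing and using
$D_k^2\le\bar I\sum_i\|h_i\|^2$ proves the first two claims.

The subproblems are uniformly strongly convex. Comparing their solutions with a fixed
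point at which $\psi$ has a subgradient shows that the $\tilde x_i$ are bounded when $x^k$
is. By \eqref{eq:opt},
$\|\nabla_\ell f(x^{k+1})+\lambda_\ell s_\ell\|\le CD_k$. So $s_\ell$ is bounded, as in
Lemma~\ref{lem:V}(i). Replacing $\lambda_\ell$ by $w_\ell(x^{k+1})$ therefore adds an error
of at most $CD_k$.
\end{proof}

\begin{proposition}[Local estimates]\label{prop:loc}
Let $x^*$ be a regular critical point, and let $r=\|x^k-x^*\|$ be small enough.
\begin{enumerate}[(i)]
\item All inner iterates, and all subgradients in \eqref{eq:opt}, satisfy
$\|\tilde x_i-x^*\|\le Cr$ and $\|s_\ell-s^*_\ell\|\le Cr$. In particular,
$\|u^{k+1}-u^*\|\le Cr$.
\item $\Psi(x^k)-\Psi(x^{k+1})\ge c\max\{r^2,\ \Psi(x^{k+1})-\Psi(x^*)\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Suppose that $\tilde x_i-x^*=O(r)$. The vector
\[\nabla G_i^k(x^*_J)+E_i^k(x^*-\tilde x_i)_J+(\lambda\cdot s^*)_J\]
is a subgradient of the objective of \eqref{eq:step} at $x_J^*$. It is $O(r)$, because
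$\nabla f(x^*)+\lambda^*\cdot s^*=0$. Strong convexity gives $\tilde x_{i+1}-x^*=O(r)$.
Subtracting the vector from \eqref{eq:opt} gives
$\lambda_\ell(s_\ell-s^*_\ell)=O(r)$. This bounds $s_\ell-s_\ell^*$ if $\lambda_\ell^*>0$,
and Lemma~\ref{lem:reg}(ii) does so otherwise.

(ii) By Lemma~\ref{lem:reg}(i) and Proposition~\ref{prop:desc},
$\|u^{k+1}-u^*\|\le CD_k$. Thus $r\le CD_k$, and
$\Psi(x^{k+1})-\Psi(x^*)\le CD_k^2$ by Lemma~\ref{lem:reg}(iii). Sufficient decrease
concludes the proof.
\end{proof}

\paragraph{Escape from a saddle.}
The next proposition replaces the stable manifold theorem. Differentiability at one point
controls only a bounded number of iterations. This is enough, because a descent method
cannot converge to $x^*$ once it has passed below the level $\Psi(x^*)$.

\begin{proposition}[Uniform escape]\label{prop:esc}
Let $x^*$ be a regular saddle. Suppose either that Assumptions
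\ref{ass:sched}--\ref{ass:noise} hold and $x^*$ is connected, or that all iterations are
joint and Assumption~\ref{ass:model} holds. For each $\kappa\ge1$ there are $\rho,\pi_0>0$
and $m\in\mathbb N$ with the following property. If $k\in\mathbb N$ and
\begin{equation}\label{eq:cone}
 0<\|u-u^*\|\le\rho,\qquad \|u-u^*\|\le\kappa\|p(u)-x^*\|,
\end{equation}
then the algorithm started at $x^k=p(u)$ satisfies $\Psi(x^{k+m})<\Psi(x^*)$ with
probability at least $\pi_0$.
\end{proposition}
\begin{proof}
Suppose not. Then for each $j$ there is a counterexample $(k_j,u_j)$ with
$\rho=\pi_0=1/j$ and $m=j$. Let $t_j=\|p(u_j)-x^*\|$. After a diagonal extraction,
$(p(u_j)-x^*)/t_j$ tends to a unit vector $z^0\in T$, and the following holds for each
$n$. The schedule and the model types of iteration $k_j+n$ are eventually independent of
$j$, and the matrices $N_i^{k_j+n}(x^*)$ converge.

\emph{Step 1: linearization.} Fix $n$ and a value $E=(E_i)_i$ of the random matrices. Run
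iteration $k_j+n$ from points $p(\hat u_j)$ with $\hat u_j-u^*=O(t_j)$ and
$(p(\hat u_j)-x^*)/t_j\to z_0$. By Proposition~\ref{prop:loc}(i), every inner iterate has
the form $p(u^*+O(t_j))$. Along a subsequence, $(\tilde x_i-x^*)/t_j\to z_i\in T$ for all
$i$. Subtract the equation $V(u^*)=0$ from \eqref{eq:opt}, apply $\Pi_J$ and divide by
$t_j$. By \eqref{eq:BKR}, we obtain $z_{i+1}-z_i\in T_J$ and
\begin{equation}\label{eq:lin}
 (M_i+\hat E_i+K)(z_{i+1}-z_i)=-\Pi_J\big((B+K)z_i-Rz_0\big).
\end{equation}
Here $\hat E_i=\Pi_JE_i|_{T_J}$. The operator $M_i$ is the compression to $T_J$ of
$\lim_jN_i^{k_j+n}(x^*)$ for type (a), and of $B$ for type (b). In both cases
$\ip{M_iz}{z}\ge\nu\|z\|^2$. So \eqref{eq:lin} determines the $z_i$, and the whole sequence
converges.

Write $\Phi_n(E)z_0$ for the last of the $z_i$. The map $\Phi_n(E)$ is linear. Equation
\eqref{eq:lin} defines it for all positive semidefinite $E_i$, as a rational function of
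$E$. Every $z_0\in T$ arises in the above way. Hence Proposition~\ref{prop:loc}(ii) and
Lemma~\ref{lem:reg}(iii) give
\begin{equation}\label{eq:qdec}
 q(\Phi_n(E)z)\le q(z)-c\|z\|^2\qquad(z\in T)
\end{equation}
for every \emph{admissible} $E$, that is, every $E$ in the support of its law.

\emph{Step 2: the linear system reaches $\{q<0\}$.} Let $z^{n+1}=\Phi_n(E^n)z^n$. We claim
that $q(z^n)<0$ for some $n$ and some admissible $E^0,\dots,E^{n-1}$. Otherwise
\eqref{eq:qdec} shows that $z^n\to0$ for every admissible sequence. Let $W_n$ be the span
of all possible values of $z^n$. By linearity, every $z\in W_n$ is sent to $0$ in the limit
by every admissible continuation. Since $q$ does not increase along the way,
\begin{equation}\label{eq:qW}
 q\ge0\quad\text{on }W_n.
\end{equation}

Fix $z\in W_n$. The rational map $E\mapsto\Phi_n(E)z$ takes its values in the subspace
$W_{n+1}$ on a non-empty open set. It therefore does so for all positive definite $E_i$ of
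the prescribed shape (block-diagonal, or full for a joint iteration), however large. Take
every $E_i=\tau\Id$ and let $\tau\to\infty$. This gives $z\in W_{n+1}$. So the $W_n$
increase, and they equal some $W\ne\{0\}$ for large $n$.

For such an $n$, send all the $E_i$ but one to infinity in the same way. By
\eqref{eq:lin},
\[(M_i+\hat E_i+K)^{-1}\Pi_JHz\in W\qquad(z\in W).\]
Replace $E_i$ by $\tau E_i$, multiply by $\tau$, and let $\tau\to\infty$. We obtain
$\hat E_i^{-1}\Pi_JHz\in W$. Taking linear combinations, $A\Pi_JHz\in W$ for every
symmetric operator $A$ on $T_J$ of the prescribed shape.

For joint iterations this gives $W=T$, since $H$ is injective. In the other case, let
$\mathcal C$ be the set of blocks $\ell$ such that $(Hz)_\ell\ne0$ for some $z\in W$. Every
block belongs to some $J$, so $HW\subseteq T_{\mathcal C}\subseteq W$. As $H$ is injective,
these three spaces coincide. Thus $T_{\mathcal C}$ is non-zero and $H$-invariant, and
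connectedness gives $W=T$. In both cases \eqref{eq:qW} contradicts the fact that $x^*$ is a
saddle. The claim follows.

\emph{Step 3: conclusion.} By continuity, $\PP(q(z^n)<0)>0$ for the $n$ just found. Use the
same random matrices for all $j$. By Step 1 and Lemma~\ref{lem:reg}(iii),
$(\Psi(x^{k_j+n})-\Psi(x^*))/t_j^2\to q(z^n)$ for every value of these matrices. Fatou's
lemma gives
\[\liminf_j\PP\big(\Psi(x^{k_j+n})<\Psi(x^*)\big)>0.\]
But $\Psi$ does not increase, so this probability is less than $1/j$ for $j\ge n$.
\end{proof}

The iterates could still violate \eqref{eq:cone} by reaching $x^*$ in finite time or
superlinearly. The randomization prevents this too.

\begin{lemma}[No collapse]\label{lem:coll}
Suppose that Assumptions \ref{ass:sched}--\ref{ass:noise} hold. Let $x^*$ be a regular
critical point, and let $\ell$ be a block with $P_\ell$ invertible and
$x^0_\ell\ne x_\ell^*$. Almost surely, $x_\ell^k\ne x_\ell^*$ for all $k$, and
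$\liminf_k\frac1k\log\|x^k_\ell-x^*_\ell\|>-\infty$.
\end{lemma}
\begin{proof}
Consider a step that updates $\ell$. Condition on the past and on all diagonal blocks of
$E_i^k$ except the $\ell$-th one, $E_\ell$. For a given $y_\ell$, minimize \eqref{eq:step}
over the other blocks in $J$, and let $\Gamma(y_\ell)$ be the value of
$\nabla_\ell G_i^k$ at the resulting point. The map $\Gamma$ does not depend on $E_\ell$.
It is Lipschitz, with a constant depending only on $\nu$ and $\bar\nu$.

Put $d=\tilde x_{i,\ell}-x^*_\ell$ and $d^+=\tilde x_{i+1,\ell}-x_\ell^*$. Then
\eqref{eq:opt} reads $\Gamma(x^*_\ell+d^+)+E_\ell(d^+-d)+\lambda_\ell s_\ell=0$. If
$\|d^+\|<r_0$, Lemma~\ref{lem:reg}(ii) gives
\[
 \|E_\ell d-\Gamma(x^*_\ell)-\lambda_\ell s_\ell^*\|\le C\|d^+\|.
\]
Let $Y=\min(\|d\|,r_0)$ and $Y^+=\min(\|d^+\|,r_0)$, and suppose that $Y>0$. By
\eqref{eq:anti}, the conditional probability of $Y^+<\tau Y$ is at most $C\tau$ for
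$\tau\in(0,1]$. Hence $Y^+>0$ almost surely, and the conditional expectation of
$(Y/Y^+)^{1/2}$ is bounded by a constant.

There are at most $\bar I$ steps per outer iteration. So
$Y_k=\min(\|x_\ell^k-x_\ell^*\|,r_0)$ satisfies
$\mathbb E\,Y_k^{-1/2}\le C^kY_0^{-1/2}$. By Markov's inequality and the Borel--Cantelli
lemma, almost surely $Y_k\ge(2C)^{-2k}$ for large $k$.
\end{proof}

We use L\'evy's zero-one law \cite{Durrett}. If $(\mathcal F_k)$ is a filtration and
$\Omega^*\in\sigma(\bigcup_k\mathcal F_k)$, then
$\PP(\Omega^*\mid\mathcal F_k)\to1$ almost surely on $\Omega^*$.

\begin{proposition}[Saddles are avoided]\label{prop:avoid}
In the setting of Lemma~\ref{lem:coll}, if $x^*$ is a connected saddle, then
$\PP(x^k\to x^*)=0$.
\end{proposition}
\begin{proof}
Let $\Omega^*=\{x^k\to x^*\}$ and $r_k=\|x^k-x^*\|$. Let $\mathcal F_k$ be generated by the
matrices drawn before iteration $k$. By Lemma~\ref{lem:coll}, almost surely all $r_k$ are
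positive and $\limsup_k r_{k+1}/r_k>0$. On $\Omega^*$, Proposition~\ref{prop:loc}(i) gives
$\|u^{k+1}-u^*\|\le Cr_k$ for large $k$. So, almost surely on $\Omega^*$, there is an
integer $\kappa$ for which $u^k$ satisfies \eqref{eq:cone} infinitely often.

On $\Omega^*$ the objective never falls below $\Psi(x^*)$. At each of these times,
Proposition~\ref{prop:esc} therefore gives
$\PP(\Omega^*\mid\mathcal F_k)\le1-\pi_0(\kappa)$. By L\'evy's law, $\PP(\Omega^*)=0$.
\end{proof}

\paragraph{Convergence to a local minimizer.}
We can now prove the main result.

\begin{theorem}\label{th:main}
Suppose that Assumptions \ref{ass:data} and \ref{ass:block} hold, and fix any $x^0\in X$.
For almost every $Q\in\Sym(\Hi)$, and then for almost every $v\in\Hi$, the following is
true. Let $(x^k)$ be generated by \eqref{eq:step} for the objective $\Psi_{Q,v}$, under
Assumptions \ref{ass:sched}--\ref{ass:noise}. Then, almost surely on the event that
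$(x^k)$ is bounded:
\begin{enumerate}[(i)]
\item $(x^k)$ converges to a strong local minimizer $x^*$ of $\Psi_{Q,v}$;
\item $\|x^k-x^*\|+D_k\le C\theta^k$ for some random $C<\infty$ and $\theta<1$. In
particular, the path through all inner and outer iterates has finite length.
\end{enumerate}
The exceptional null sets depend only on the problem data and on $x^0$.
\end{theorem}
\begin{proof}
Take $(Q,v)$ as in Proposition~\ref{prop:gen}, and write $\Psi$ for $\Psi_{Q,v}$. If $(x^k)$
is bounded, then $\Psi(x^k)$ is bounded below. Proposition~\ref{prop:desc} gives
$D_k\to0$ and $V(u^k)\to0$. So the cluster points are critical, and they form a connected
set. Critical points are isolated, hence $x^k$ converges to one of them, $x^*$.

There are countably many critical points. Each saddle is connected and has an active
block $\ell$. In the proof of Proposition~\ref{prop:gen} we may also discard the null set
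of points $u$ at which Assumption~\ref{ass:block} fails. Then $P_\ell$ is invertible, and
so $x^0_\ell$ differs from the $\ell$-th block of the saddle. By
Proposition~\ref{prop:avoid}, the limit is almost surely not a saddle.
Lemma~\ref{lem:reg}(iv) gives (i).

The rest is the usual error bound argument. Let $e_k=\Psi(x^k)-\Psi(x^*)$. For large $k$,
Proposition~\ref{prop:loc}(ii) gives $e_{k+1}\le e_k/(1+c)$. Moreover,
$c\|x^k-x^*\|^2\le e_k$ and $\eta D_k^2\le e_k$. This proves (ii).
\end{proof}

\begin{remark}\label{rem:Q}
The matrix $Q$ serves only to make the critical points connected. One can take $Q=0$ if
$L=1$. One can also do so if the blocks are scalar and $f$ is $C^2$ with nowhere vanishing
mixed partial derivatives. An example is least squares with no two orthogonal columns.
\end{remark}

\subsection{An arbitrary inner solver for composite optimization}\label{sec:box}
In practice, Newton and Gauss--Seidel solvers choose their blocks, step lengths and
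stopping times from the iterates. Proposition~\ref{prop:esc} involves only a bounded number
of iterations, so it tolerates such choices.

Fix $\pi\in(0,1]$ and a filtration $(\mathcal F_k)$ to which $(x^k)$ is adapted. At
iteration $k$, draw a coin and a matrix. They are $\mathcal F_{k+1}$-measurable, and
independent of each other and of $\mathcal F_k$.
\begin{itemize}
\item With probability $\pi$, perform a joint iteration satisfying
Assumption~\ref{ass:model}.
\item Otherwise, let $x^{k+1}$ be any point whose objective value is at most that of $x^k$.
\end{itemize}
Any method that does not increase the majorant $\Psi_k$ is allowed in the second case.

\begin{theorem}\label{th:box}
Suppose that Assumption~\ref{ass:data} holds. For almost every $v$, the following is true
for every $x^0\in X$ and every scheme of the above form applied to $\Psi_{0,v}$. Almost
surely on the event that $(x^k)$ is bounded, it converges to a critical point $x^*$, with
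$\|x^k-x^*\|\le C\theta^k$ for some random $C<\infty$ and $\theta<1$. Moreover, $x^*$ is a
strong local minimizer unless $x^k=x^*$ for all large $k$.
\end{theorem}
\begin{proof}
Take $v$ as in Proposition~\ref{prop:gen}(i), without the condition involving $x^0$, and
write $\Psi$ for $\Psi_{0,v}$.

\emph{Convergence.} Each non-critical $y\in X$ has a neighborhood on which every joint
iteration decreases $\Psi$ by at least a fixed positive amount. Indeed, otherwise
Proposition~\ref{prop:desc} and the closedness of $\partial\Psi$ would make $y$ critical.
If this neighborhood is visited infinitely often, then almost surely infinitely many of the
visits are followed by a joint iteration, by the conditional Borel--Cantelli lemma
\cite{Durrett}. Then $\Psi(x^k)\to-\infty$, which is impossible for a bounded sequence.
Countably many such neighborhoods cover the non-critical points. So almost surely all
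cluster points are critical. They have the same value, hence there is only one, $x^*$.

\emph{Saddles.} Let $x^*$ be one of the countably many saddles. Consider a joint iteration
from $x^*+d\in X$, with $d\ne0$ small, and write its output as $x^*+d^+=p(u^*+e)$. By
Proposition~\ref{prop:loc}(i), $\|e\|\le C\|d\|$. Thus $Pe=d^++o(\|d\|)$ and
$\Pi(\lambda\cdot(s-s^*))=KPe+o(\|d\|)$. Projecting \eqref{eq:opt} onto $T$ gives,
uniformly in $E$ and $k$,
\[
 \Pi Ed=\Pi\big(\nabla G_0^k(x^*)+\lambda\cdot s^*\big)+O(\|d^+\|)+o(\|d\|).
\]
The first term on the right does not depend on $E$, and $T\ne\{0\}$. By \eqref{eq:anti},
there is $\tau>0$ such that $\PP(\|d^+\|\le\tau\|d\|)\le1/2$ for all small $d\ne0$. So, with
probability at least $1/2$, the point $u^*+e$ satisfies \eqref{eq:cone} with a fixed
$\kappa$.

The next $m+1$ iterations are all joint with probability $\pi^{m+1}$. By
Proposition~\ref{prop:esc}, whenever $x^k\ne x^*$ is close to $x^*$,
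\[\PP(x^n\to x^*\mid\mathcal F_k)\le1-\tfrac12\pi^{m+1}\pi_0.\]
By L\'evy's law, convergence to $x^*$ almost surely forces $x^k=x^*$ for large $k$.

\emph{Rate.} Let $x^*$ be a strong local minimizer. The gap $\Psi(x^k)-\Psi(x^*)$ never
increases, and each late joint iteration divides it by at least $1+c$. Joint iterations
have asymptotic frequency $\pi$. Quadratic growth gives the rate.
\end{proof}

The last alternative in the theorem cannot be removed, since the inner solver may return
the saddle itself.

\section{Application: non-convex sparse precision matrix estimation}\label{sec:gl}
Given a sample covariance matrix $S$, the non-convex Graphical Lasso minimizes
\begin{equation}\label{eq:gl}
 \Psi(\Theta)=-\log\det\Theta+\Tr(S\Theta)+\sum_{i\le j}\phi_{ij}(|\Theta_{ij}|)
\end{equation}
over positive definite $d\times d$ matrices. We use the Frobenius inner product and one
scalar block for each pair $i\le j$. The $\phi_{ij}$ satisfy
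Assumption~\ref{ass:data}(iii). With at least $d$ samples from a non-degenerate centered
Gaussian law, as in the experiments of \cite{Lauga}, $S$ has a density on the positive
definite cone. The data thus supply the linear perturbation, and it turns out that no
quadratic perturbation is needed.

\begin{corollary}\label{cor:gl}
Fix $\Theta^0\succ0$. For almost every $S\succ0$ there is $\bar\gamma>0$ with the following
property. Apply \eqref{eq:step} to \eqref{eq:gl} under Assumptions \ref{ass:sched} and
\ref{ass:noise}, with models of type (a) and $N_i^k=\gamma^{-1}\Id$, where
$0<\gamma\le\bar\gamma$. Then all iterates are positive definite, and almost surely they
converge linearly to a strong local minimizer of \eqref{eq:gl}.
\end{corollary}
\begin{proof}
\emph{Reduction to Assumption~\ref{ass:data}.} Let $h_a=-\log$ on $[a,\infty)$, extended to
$(-\infty,a]$ by its second-order Taylor polynomial at $a$. Let $\Psi_a\le\Psi$ be
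\eqref{eq:gl} with $-\log\det\Theta$ replaced by $\Tr\,h_a(\Theta)$. Its smooth part has an
$a^{-2}$-Lipschitz gradient.

If $0\prec\sigma_-\Id\preceq S\preceq\sigma_+\Id$, this smooth part is at least the sum of
$\omega(t)=h_a(t)+\min(\sigma_-t,\sigma_+t)$ over the eigenvalues $t$ of $\Theta$. The
function $\omega$ is coercive. For $a\le1/\sigma_+$, it is at least $-\log a$ on
$(-\infty,a]$ and at least $1+\log\sigma_-$ on $[a,\infty)$. The penalty is bounded below.
So, for $a=1/n$ small enough, the set $\{\Psi_a\le\Psi(\Theta^0)\}$ is compact and contained
in $\{\Theta\succ a\Id\}$, where $\Psi_a=\Psi$.

Take $\bar\gamma=a^2$. By Proposition~\ref{prop:desc}, the runs on $\Psi_a$ and on $\Psi$
coincide and are bounded. Apply Proposition~\ref{prop:gen}(i) with $v=-S$, for every
$a=1/n$. In view of the proof of Theorem~\ref{th:main}, it remains to show that a given
regular saddle $\Theta^*\succ a\Id$ is the limit with probability zero. Its active blocks
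are its non-zero entries.

\emph{Irreducible saddles.} Suppose that $\Theta^*$ is irreducible. Then so is
$\Sigma=(\Theta^*)^{-1}$. The off-diagonal entries of $H$ are those of the operator
$Z\mapsto\Sigma Z\Sigma$. The entry linking blocks $(i,i)$ and $(j,j)$ is $\Sigma_{ij}^2$,
and the entry linking $(i,i)$ and $(i,j)$ is $\sqrt2\,\Sigma_{ii}\Sigma_{ij}$.

Let $T_{\mathcal C}$ be $H$-invariant. Since $H$ is symmetric, we may pass to the
complement and assume $(1,1)\in\mathcal C$. Then $\mathcal C$ contains all diagonal blocks,
and $\Sigma_{ij}=0$ for each active $(i,j)\notin\mathcal C$. Let $Z$ be the part of
$\Theta^*$ outside $\mathcal C$. By invariance,
\[
 \ip{Z}{\Sigma Z\Sigma}=\ip{Z}{\Sigma\Theta^*\Sigma}=\ip{Z}{\Sigma}=0.
\]
So $Z=0$, and $\Theta^*$ is connected. Proposition~\ref{prop:avoid} applies.

\emph{Reducible saddles.} In general, $\Theta^*$ is a direct sum of irreducible principal
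submatrices, and $H$ splits accordingly. One of them, $\Theta^*_{\mathcal J}$, is a regular
saddle of the smaller problem with data $S_{\mathcal J}$, and it is connected by the
previous case.

For an inactive block, $p_\ell$ is a soft-thresholding that vanishes near $u_\ell^*$. By
Proposition~\ref{prop:loc}(i), if $\Theta^k\to\Theta^*$, then all inner iterates vanish
outside the support of $\Theta^*$ from some iteration $k_0$ on. The submatrix
$\Theta^k_{\mathcal J}$ then follows the algorithm for the smaller problem. By
Lemma~\ref{lem:coll}, its diagonal entries at time $k_0$ almost surely differ from those of
$\Theta^*_{\mathcal J}$. Apply Proposition~\ref{prop:avoid} to the smaller problem,
conditionally on $\mathcal F_{k_0}$, and take a union over $k_0$.
\end{proof}

The same reduction shows that, for almost every $S\succ0$, Theorem~\ref{th:box} applies to
\eqref{eq:gl} and the iterates are automatically bounded. The inner solver can be any
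method that preserves positive definiteness and does not increase the majorant. This
includes QUIC \cite{QUIC}, with its own line search and active set, and the primal
Graphical Lasso \cite{MH}.

\section{Conclusion}
For almost every problem in the sense of Theorem~\ref{th:main}, randomizing the step sizes
turns convergence to a critical point into linear convergence to a strong local minimizer.
No tameness or second-order smoothness is involved. For a particular degenerate problem,
the K\L{} theorem of \cite{Lauga} is still needed to guarantee convergence. We do not know
whether Theorem~\ref{th:main} always holds with $Q=0$, or without
Assumption~\ref{ass:block}. The escape probability is obtained by compactness, and we have
no explicit bound on it.

\appendix
\section{Proof of Proposition~\ref{prop:gen}}\label{app:gen}
We use three facts about a locally Lipschitz map on $\Hi$ \cite{EG}. It is differentiable
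almost everywhere. If it takes values in $\Hi$, it sends null sets to null sets. In that
case it also sends the set where its derivative exists and is singular to a null set.

Let $V_Q=V+Qp$. The critical points of $\Psi_{Q,v}$ are the points $p(u)$ with
$V_Q(u)=v$. Thus any null set of points $u$ can be discarded by removing a null set of
vectors $v$.

(i) Regularity follows from the three facts. If $p_\ell(u_\ell)=x_\ell^0$ and
$Dp_\ell(u_\ell)$ is invertible, then $u_\ell$ is isolated in the convex set
$p_\ell^{-1}(x_\ell^0)$, so it is its only point. Such points $u$ lie in a proper affine
subspace and can be discarded.

It remains to separate the critical values. Every regular point belongs to one of the
closed sets
\[
 \big\{u:\ \|V_Q(u')-V_Q(u)\|\ge\|u'-u\|/n\ \text{ whenever }\|u'-u\|\le1/n\big\},
 \qquad n\ge1.
\]
Cut the $n$-th set into compact pieces of diameter at most $1/n$. This gives countably many
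compact sets $U_i$ on which $V_Q$ has a Lipschitz inverse. For $v\in V_Q(U_i)$, let
$y_i(v)$ be the corresponding critical point and let $c_i(v)=\Psi_{Q,v}(y_i(v))$. The map
$y_i$ is Lipschitz, and $v\in\partial\Psi_{Q,0}(y_i(v))$. Applying Lemma~\ref{lem:V}(iii)
in both directions gives
\[
 c_i(v')-c_i(v)=-\ip{y_i(v)}{v'-v}+O(\|v'-v\|^2).
\]
Hence $y_i(v)=y_j(v)$ at every density point of the compact set $\{c_i=c_j\}$. By
Lebesgue's density theorem, the set of $v$ with $c_i(v)=c_j(v)$ and $y_i(v)\ne y_j(v)$ is
null.

(ii) Fix $u$ at which $p$ and $\nabla f\circ p$ are differentiable, and define $T$ and $B$
at $u$ for $Q=0$. For distinct active blocks $\ell$ and $j$, the $(\ell,j)$ block of the
operator $H$ of the perturbed problem is $\Pi_{\{\ell\}}(B+Q)|_{T_j}$. It vanishes only for
$Q$ in a proper affine subspace of $\Sym(\Hi)$. By Fubini's theorem, for almost every $Q$,
the set of $u$ at which one of these blocks vanishes is null. After discarding it, every
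critical point is connected. \qed

\section{Two counterexamples}\label{app:ex}
In both examples the penalty is zero.

\paragraph{A regular saddle can attract an open set.}
Let $\chi$ be smooth with compact support, with $\chi(t)=t^2$ on $[-1,1]$. Near the origin
of $\RR^2$, set
\[
 f(x,y)=\tfrac12x^2-\tfrac12y^2+2x^4\chi(y/x^2),
\]
where the last term is $0$ for $x=0$, and extend $f$ with a smooth cutoff. The last term
has bounded second derivatives for $x\ne0$, and its gradient is $O(x^2)$. So $\nabla f$ is
Lipschitz, and the origin is a regular saddle with $H=\mathrm{diag}(1,-1)$.

On the open set $\{|y|<x^2\}$, we have $f=\frac12x^2+\frac32y^2$. Consider a parallel step
with step sizes $\gamma_1,\gamma_2\in[\gamma,3\gamma/2]$, where $\gamma$ is small. It
preserves this set near the origin, because $0\le1-3\gamma_2\le(1-\gamma_1)^2$. All such
runs converge to the saddle. Thus connectedness cannot be dropped from
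Proposition~\ref{prop:avoid}.

After a rotation by $45$ degrees the saddle is connected. It still attracts an open set
under gradient descent with step size $\gamma$. With independently randomized step sizes,
Proposition~\ref{prop:avoid} shows that it is avoided almost surely from every other
starting point.

\paragraph{A generic linear term and a generic starting point are not enough.}
Choose a smooth $F:\RR\to\RR$ with $F'\ge-1/2$ and $F'$ compactly supported. Require it to
equal
\[
 2x,\qquad -\tfrac12(x-1),\qquad 1+3(x-2),\qquad 2
\]
near $x=0,1,2,3$ respectively. Let $f'(x)=x-F(x)$. Then $f$ is coercive and $f''\le3/2$, so
$N=1$ satisfies Assumption~\ref{ass:model}.

Without randomization, the iteration for $f(x)-vx$ is $x\mapsto F(x)+v$. For all $(x^0,v)$
near $(3,0)$, it produces
\[2+v,\quad 1+4v,\quad -v,\quad -v,\quad\dots\]
The limit is a strict local maximizer, since $f''(-v)=-1$. With randomization,
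Remark~\ref{rem:Q} shows that for each $x^0$ and almost every $v$ the limit is almost surely
a strong local minimizer.

\end{document}
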